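# The Fastest-Spreading Topic Mixture in a Low-rank Model for Information Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

In the influence-receptivity model of Yu, Gupta and Kolar, each topic contributes a rank-one matrix of transmission rates, and a cascade spreads according to a mixture of topics. We ask which mixture spreads fastest. This amounts to maximizing a spectral radius over the simplex. The problem is NP-hard, and a mixture may need every topic in order to have a positive growth rate. We give a polynomial-time approximation scheme, with no assumption on the number of topics or on the rates. It rests on a dimension-free theorem: the optimal rate is attained, up to a factor $1+O(\log T/T)$, by a cycle of separately optimized legs of at most $T$ transmissions each. This order of error is sharp. The rank-one assumption is necessary. For topics that are sums of $r$ nonnegative rank-one matrices, we obtain a fraction $1/r-\varepsilon$ of the optimum, and under the Unique Games Conjecture no polynomial-time algorithm obtains $1/r+\varepsilon$.

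## 1. Introduction

How quickly a message travels through a social network depends on what it is about. A message that combines several subjects can travel faster than a message on any one of them. Suppose that one group of people reads about sport and is trusted on health, while another reads about health and is trusted on sport. A story about either subject stops after one step. A story about both passes back and forth between the groups and grows exponentially.

The model of Yu, Gupta and Kolar (2020) captures this effect. It describes $p$ nodes and $K$ topics by an influence matrix $B_1$ and a receptivity matrix $B_2$. A cascade with topic weights $m$ has diffusion matrix $B_1\operatorname{diag}(m)B_2^\top$. That paper estimates $B_1$ and $B_2$, and treats $m$ as something to be observed or inferred. The author of a message, however, chooses $m$.

In this paper we ask which choice gives the largest early growth rate, and whether it can be found efficiently. The objective is neither convex nor concave, and searching over mixtures with few topics can fail completely. We prove three results.

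1. Nearly optimal mixtures always have a simple cyclic form, which we call a *relay*. We determine the order of the approximation error, uniformly over all networks.
2. A mixture within a factor $1-\varepsilon$ of the best can be computed in time $K^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in the input size.
3. For the higher-rank generalization suggested by Yu et al., the best approximation factor equals the rank, assuming the Unique Games Conjecture. Already at rank two there is no approximation scheme unless P = NP.

### 1.1 Related Work

Influence maximization (Kempe et al., 2003) fixes the content and chooses the seeds. Barbieri and Bonchi (2014) and Ivanov et al. (2017) choose discrete features of the content in other diffusion models, and give hardness results and heuristics. Chen et al. (2015) obtain a constant-factor algorithm for a seeding problem when a provider-consumer matrix has constant rank. Here the rank $K$ of the diffusion matrix is unrestricted.

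The closest earlier work is by Elsner and Hadeler (2015). They study the matrix problem to which our question reduces: maximize $\rho(GM)$ over nonnegative diagonal matrices $M$ of trace one. They give a descent method, and upper bounds based on the largest geometric mean of $G$ along a cycle. That mean can exceed the optimum by a factor $K$. We know of no earlier polynomial-time constant-factor guarantee for general $G$. The methods of Nesterov and Protasov (2013) require the rows or columns to be chosen independently, which the trace constraint prevents.

Two special cases follow from known results. For symmetric $G$ the problem is quadratic optimization over the simplex, where sparse mixtures give an approximation scheme (Bomze and de Klerk, 2002). For 0/1 matrices it is related to short directed cycles (Chvátal and Szemerédi, 1983) and to the graphic sums surveyed by Sadov (2022). In particular, the girth bound of Aharoni et al. (2023), applied to blow-ups of the graph, gives Theorem 2(i) below for 0/1 matrices with the better constant 2. Our results cover arbitrary weights and reach a factor $1+\varepsilon$.

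We borrow several tools. Entrywise powers were used by Friedland (1986) to interpolate between the spectral radius and cycle means. Rounding to a grid by sampling is due to Nesterov (2003); see also de Klerk et al. (2006). Our dynamic program resembles that of Karp (1978). Testing several neighbors of one vertex in a unique game is a standard device; see Khot and Regev (2008).

### 1.2 Organization of the Paper

Section 2 recalls the model and identifies the growth rate. Section 3 defines relays, and Section 4 gives the algorithm. Section 5 states the main guarantees. Section 6 treats higher rank and friendship networks, and Section 7 concludes. The longer proofs are in Appendix A.

### 1.3 Notation

We write $\rho(\cdot)$ for the spectral radius and $\Delta$ for the probability simplex in $\mathbb R^K$, where $K\ge2$. For nonnegative vectors $m$ and $y$ we set $M=\operatorname{diag}(m)$, $Y=\operatorname{diag}(y)$ and $|y|=\sum_k y_k$. Logarithms are natural, and $H$ is Shannon entropy. Inputs to algorithms are rational.

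## 2. Background

### 2.1 The Influence-Receptivity Model

In the cascade model of Gomez-Rodriguez et al. (2011), each ordered pair of nodes $(j,i)$ has an independent transmission delay with parameter $\alpha_{ji}$. A node is infected when the first transmission reaches it. The delay has hazard $\alpha_{ji}\tau^{\nu-1}$, where $\nu=1$ for exponential transmission and $\nu=2$ for Rayleigh transmission.

Du et al. (2013) let the matrix $(\alpha_{ji})$ depend linearly on a topic mixture $m\in\Delta$. Yu et al. (2020) require each topic to have rank one:
$$A(m)=B_1MB_2^\top=\sum_{k=1}^K m_k\,b^1_k\,(b^2_k)^\top,\qquad B_1,B_2\in\mathbb R_{\ge0}^{p\times K}.$$

### 2.2 Growth Rate of a Cascade

To separate speed from saturation, replace each node by $N$ individuals of that type. An individual of type $j$ transmits to each other individual of type $i$ with parameter $A(m)_{ji}/N$. Let $I_N(t)$ be the number infected by time $t$, starting from a uniformly random source. The following is a standard branching approximation (compare Ball and Donnelly, 1995).

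**Proposition 1.** *For $\nu\in\{1,2\}$,*
$$\lim_{t\to\infty}\frac1t\log\lim_{N\to\infty}\mathbb E\,I_N(t)=\rho(A(m))^{1/\nu}.$$

Thus the same mixtures are fastest for both transmission functions.

## 3. Topic Mixtures and Relays

Define the $K\times K$ matrix $G=B_2^\top B_1$. The entry $G_{kl}$ is large when the nodes that are receptive to topic $k$ are influential on topic $l$. Since $\rho(A(m))=\rho(GM)$, our problem is
$$\rho^*=\max_{m\in\Delta}\rho(GM).\tag{1}$$
Every nonnegative $G$ arises, by taking $B_1=G$ and $B_2=I$.

Mixing helps only because influence and receptivity differ. If $B_1=B_2$, then $\rho(A(m))\le\sum_k m_k\|b^1_k\|_2^2$, so a single topic is optimal. At the other extreme, let $G$ be the adjacency matrix of a directed $K$-cycle. Then $\rho(GM)=(\prod_k m_k)^{1/K}$, which vanishes as soon as one topic is omitted.

A *leg* of length $n$ from topic $a$ to topic $b$ has weight
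$$W_n(a,b)=\max_{y\ge0,\ |y|=n}\big[(GY)^n\big]_{ab}.$$
A *relay of order $T$* is a cyclic sequence of topics $a_0,a_1,\dots,a_J=a_0$, together with leg lengths $n_1,\dots,n_J\in\{1,\dots,T\}$. Its total length is $\ell=\sum_j n_j$, and its *value* is
$$\frac1\ell\Big(\prod_{j=1}^J W_{n_j}(a_{j-1},a_j)\Big)^{1/\ell}.\tag{2}$$
Let $\gamma_T$ be the largest value of a relay of order $T$.

If two of $a_0,\dots,a_{J-1}$ coincide, the relay splits into two shorter ones. One of these has at least the same geometric mean per step, and hence at least the same value. So the maximum is attained with $J\le K$ and $\ell\le KT$. Since $W_1=G$,
$$\gamma_1=\max_{\mathcal C}\ \frac1{|\mathcal C|}\Big(\prod_{(k,l)\in\mathcal C}G_{kl}\Big)^{1/|\mathcal C|},$$
where $\mathcal C$ ranges over simple directed cycles, including loops.

Every relay gives a mixture. For any nonnegative vectors $y^j$ with $|y^j|=n_j$, set $m=\ell^{-1}\sum_j y^j\in\Delta$. Then $M\ge Y^j/\ell$ entrywise, so
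$$\rho(GM)^\ell\ \ge\ \big[(GM)^\ell\big]_{a_0a_0}\ \ge\ \ell^{-\ell}\prod_j\big[(GY^j)^{n_j}\big]_{a_{j-1}a_j}.\tag{3}$$
In particular, $\gamma_1\le\gamma_2\le\dots\le\rho^*$.

A relay pays separately for the topics in each leg, and it ignores all chains of transmission that miss its endpoints $a_j$. The main work is to show that little is lost in this way.

## 4. Optimization Algorithm

The legs in (2) can be optimized separately, and each needs only a few topics. The complete mixture may still use all of them. Let $\Delta_D$ be the set of points of $\Delta$ whose coordinates are multiples of $1/D$. It has at most $K^D$ elements.

**Algorithm 1** (parameters $T$ and $D$).

1. Compute $G=B_2^\top B_1$.
2. For all topics $a,b$ and all $n\le T$, compute
$$\widehat W_n(a,b)=n^n\max_{m\in\Delta_D}[(GM)^n]_{ab},$$
and store a maximizer.
3. Set $F_0(a,b)=\mathbf 1\{a=b\}$. For $\ell=1,\dots,KT$, compute
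$$F_\ell(a,b)=\max_{k,\ 1\le n\le\min(T,\ell)}F_{\ell-n}(a,k)\,\widehat W_n(k,b).$$
4. Choose $a$ and $\ell\ge1$ maximizing $F_\ell(a,a)^{1/\ell}/\ell$. Recover the leg lengths $n_j$ and their stored maximizers $m^j$. Return $\hat m=\ell^{-1}\sum_j n_jm^j$.

## 5. Theoretical Results

Our main theorem bounds the loss from using relays, independently of $K$ and of the entries of $G$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every nonnegative square matrix $G$:*

*(i) $\gamma_1\le\rho^*\le 8e^4\,\gamma_1$;*

*(ii) $\gamma_T\le\rho^*\le T^{C/T}\,\gamma_T$ for every $T\ge2$.*

*The order in (ii) is sharp:*

*(iii) for every $T\ge4$, the supremum of $\rho^*/\gamma_T$ over all $G$ with $\rho^*>0$ is at least $T^{1/(2T)}$.*

By (i), equal weights on a single cycle of topics always achieve a constant fraction of the optimum. Taking $m$ uniform in (1) also gives the matrix inequality $\rho(G)\le8e^4K\gamma_1$. Up to the constant, this strengthens the classical bound of $\rho(G)$ by $K$ times the largest geometric cycle mean, because each mean is now divided by the length of its cycle.

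The proof has two parts. We first write $\log\rho^*$ as a maximum over Markov chains on the topics, and slightly discount the entropy term. Second-order optimality then forces the maximizing chain to have bounded entropy rate, however large $K$ is. We then take a bundle of its trajectories and cut it where a topic recurs, until different legs use almost disjoint sets of topics.

**Theorem 3.** *Let $0<\varepsilon<1/2$. Run Algorithm 1 with the least $T\ge2$ for which $T^{C/T}\le e^{\varepsilon/2}$, and with $D=\lceil2T/\varepsilon\rceil$. Then*
$$\rho(A(\hat m))\ge(1-\varepsilon)\rho^*.$$
*The running time is $K^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in the input size.*

The exponent has to depend on $\varepsilon$. This is a direct consequence of the theorem of Motzkin and Straus (1965).

**Proposition 4.** *Problem (1) is NP-hard. Unless FPT = W[1], it has no $(1-\varepsilon)$-approximation algorithm with running time $f(\varepsilon)$ times a fixed polynomial in the input size, for any computable $f$.*

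## 6. Some Variants and Extensions

### 6.1 Topics of Higher Rank

Yu et al. (2020, Section 3) suggest allowing several influence and receptivity vectors for each topic. In the *rank-$r$ problem* we are given nonnegative vectors $b^1_{k,i}$ and $b^2_{k,i}$, and we maximize over $m\in\Delta$ the spectral radius of
$$A(m)=\sum_{k=1}^K m_k\sum_{i=1}^r b^1_{k,i}(b^2_{k,i})^\top.$$

**Theorem 5.** *Fix $r\ge2$ and $\varepsilon>0$.*

*(i) A mixture achieving a fraction $(1-\varepsilon)/r$ of the optimum can be found in polynomial time.*

*(ii) Under the Unique Games Conjecture, achieving a fraction $1/r+\varepsilon$ is NP-hard.*

*(iii) Unless P = NP, there is no polynomial-time approximation scheme.*

Thus the rank-one assumption, which was introduced for parsimony and interpretability, is also what makes nearly optimal design tractable.

### 6.2 Friendship Networks

In another variant (Yu et al., 2020, Section 6.1), the matrix $B_1MB_2^\top$ is multiplied entrywise by a known 0/1 friendship matrix.

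**Corollary 6.** *Under the Unique Games Conjecture, achieving any constant fraction of the optimal spectral radius is NP-hard in the friendship variant, and hence also in the model of Du et al. (2013).*

## 7. Conclusion

The fastest-spreading topic mixture in the influence-receptivity model can be approximated to any fixed accuracy in polynomial time, because it can be replaced by a relay of short legs. At higher rank, the best approximation factor is the rank itself, assuming the Unique Games Conjecture.

Our objective is the early growth rate, and we make no claim about reach once a cascade begins to saturate. The approximation scheme is a complexity result, and its constants are too large for practical use at high accuracy. The best constant in Theorem 2(i) and the best dependence on $\varepsilon$ in Theorem 3 remain open.

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 1

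Write $A=A(m)$. We claim that
$$\lim_{N\to\infty}\mathbb E\,I_N(t)=\frac1p\sum_{k\ge0}\mathbf 1^\top A^k\mathbf 1\,\frac{t^{\nu k}}{(\nu k)!}.$$
Each delay has density at most $A_{ji}\tau^{\nu-1}/N$. So the $k$th term bounds the expected number of self-avoiding $k$-step paths from the source with total delay at most $t$. This gives the upper bound.

For the lower bound, explore the arcs with delay at most $t$ from the source, to a fixed depth. By Poisson approximation, the explored graph converges in distribution to a branching tree. In this tree a type-$j$ individual has type-$i$ children at intensity $A_{ji}\tau^{\nu-1}$ on $[0,t]$. The $k$th term is the expected number of generation-$k$ births by time $t$, so Fatou's lemma gives the lower bound.

Finally, $\rho(A)^k\le\mathbf 1^\top A^k\mathbf 1\le C_\delta(\rho(A)+\delta)^k$ for every $\delta>0$. The series $\sum_k x^kt^{\nu k}/(\nu k)!$ equals $e^{xt}$ for $\nu=1$ and $\cosh(\sqrt x\,t)$ for $\nu=2$. The result follows. ∎

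### A.2 Steady Markov Chains

Let $P$ be a finite irreducible stochastic matrix with stationary law $\pi$. Inner products and norms are those of $L^2(\pi)$, and $(X_t)$ is the stationary chain. For $0<\beta\le1$, call $P$ *$\beta$-steady* if
$$2\langle g,g-Pg\rangle\le(2-\beta)\,\|g-Pg\|^2\qquad\text{for all real } g.\tag{4}$$
Equivalently, every time average along the chain has asymptotic variance at most $1-\beta$ times that under independent sampling.

**Lemma 7.** *If $P$ is $\beta$-steady, then for every $\delta>0$,*
$$\Pr\big(P(X_0,X_1)\le\delta\big)\le\frac{\sqrt{8\delta}}{\beta},\qquad\text{and}\qquad H(X_1\mid X_0)\le\log\frac{8e^2}{\beta^2}.$$

*Proof.* We first show that $\pi$ is nearly uniform. For states $x\ne y$, let $g(z)$ be the probability of hitting $x$ before $y$ from $z$. Thus $g(x)=1$ and $g(y)=0$. The function $d=g-Pg$ has mean zero and vanishes outside $\{x,y\}$, and $0<d(x)\le1$. Put $a=\pi_xd(x)=-\pi_yd(y)$. Then (4) reads
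$$2a\le(2-\beta)\,a^2(1/\pi_x+1/\pi_y).$$
Since $a\le\pi_x$, we get $2\le(2-\beta)(1+\pi_x/\pi_y)$. Hence
$$\max\pi/\min\pi\le2/\beta.\tag{5}$$

Now write $P=P_++P_-$, where $P_-$ contains the entries that are at most $\delta$. The tail bound is trivial if $P_-=0$. Otherwise $\rho(P_+)<1$, by irreducibility. For a state $v$, define
$$g_v=(I-P_+)^{-1}\mathbf 1_v,\qquad w=P_-g_v,\qquad \tau_v=\langle\mathbf 1,g_v\rangle/\pi_v.$$
Then $g_v\ge\mathbf 1_v$, $w\ge0$ and $\tau_v\ge1$. Also $g_v-Pg_v=\mathbf 1_v-w$, so $\langle\mathbf 1,w\rangle=\pi_v$. By (5),
$$\max w\le\delta\sum_y g_v(y)\le2\delta\tau_v/\beta.$$
Applying (4) to $g_v$ gives $2\pi_v-2\langle g_v,w\rangle\le(2-\beta)(\pi_v+\|w\|^2)$. Therefore
$$\beta\pi_v\le2\langle g_v,w\rangle+2\|w\|^2\le2(\max w)(\tau_v+1)\pi_v\le8\delta\tau_v^2\pi_v/\beta.$$
So $\tau_v\ge\beta/\sqrt{8\delta}$ for every $v$.

Since $P_-\mathbf 1=(I-P_+)\mathbf 1$, we have $\sum_v(P_-\mathbf 1)(v)\,g_v=\mathbf 1$. Taking means,
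$$1=\sum_v\pi_v\,(P_-\mathbf 1)(v)\,\tau_v\ \ge\ \frac{\beta}{\sqrt{8\delta}}\,\Pr\big(P(X_0,X_1)\le\delta\big).$$
This is the tail bound. Integrating it gives
$$H(X_1\mid X_0)\le\int_0^\infty\min\{1,\sqrt8\,\beta^{-1}e^{-u/2}\}\,du=\log(8e^2/\beta^2).\qquad∎$$

**Lemma 8.** *If $P$ is $\beta$-steady and $0<\theta<1$, then $P_\theta=(1-\theta)\sum_{t\ge1}\theta^{t-1}P^t$ is $(1-\theta)\beta$-steady.*

*Proof.* The matrix $P_\theta$ is irreducible and has stationary law $\pi$. Given $g$, put $f=(I-\theta P)^{-1}g$ and $d=f-Pf$. Then $g-P_\theta g=d$ and $g=(1-\theta)f+\theta d$. By (4) for $f$,
$$2\langle g,d\rangle\le\big((1-\theta)(2-\beta)+2\theta\big)\|d\|^2=\big(2-(1-\theta)\beta\big)\|d\|^2.\qquad∎$$

### A.3 Proof of Theorem 2(i)

If the support of $G$ has no directed cycle, then $\rho^*$ and all $\gamma_T$ are zero. Assume from now on that it has one.

A *circulation* is a law of a pair $(X_0,X_1)$ with equal marginals. We use the classical variational formula for a nonnegative matrix $Q$ with $\rho(Q)>0$:
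$$\log\rho(Q)=\max\big\{\mathbb E\log Q_{X_0X_1}+H(X_1\mid X_0)\big\},$$
where the maximum is over circulations on the support of $Q$.

For $0<s\le1$, let $Q_s(m)$ have entries $(G_{xy}m_y)^{1/s}$, and put $V_s=\max_{m\in\Delta}\rho(Q_s(m))^s$. Thus $V_1=\rho^*$. Since $\max_m\mathbb E\log m_{X_1}=-H(X_1)$,
$$\log V_s=\max\big\{\mathbb E\log G_{X_0X_1}-H(X_1)+sH(X_1\mid X_0)\big\},\tag{6}$$
where the maximum is over circulations on the support of $G$.

Use (6) to define $V_0$ as well. At $s=0$ the objective is convex in the circulation. The extreme circulations are the uniform laws on the arcs of simple cycles. Hence $V_0=\gamma_1$.

**Lemma 9.** *Let $0<s<1$. There is a $(1-s)$-steady chain $P$ on a set $S$ of topics whose stationary pair attains the maximum in (6). Its stationary law $\pi$ satisfies*
$$\prod_{t=1}^{\ell}G_{x_{t-1}x_t}\pi_{x_t}\ \ge\ V_s^{\ell}\prod_{t=1}^{\ell}P(x_{t-1},x_t)\tag{7}$$
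*for every closed walk $x_0,\dots,x_\ell=x_0$ in $S$.*

*Proof.* Let $m$ attain $V_s$. Some irreducible principal submatrix $Q$ of $Q_s(m)$, indexed by a set $S\subseteq\operatorname{supp}m$, has the same spectral radius $\lambda=V_s^{1/s}$. We must have $\sum_{y\in S}m_y=1$, since otherwise renormalizing $m$ on $S$ would increase the objective.

Let $u$ be a right Perron vector of $Q$, and set $P(x,y)=Q_{xy}u_y/(\lambda u_x)$. Then $P$ is irreducible and stochastic, and
$$G_{xy}m_y=V_s\,P(x,y)^s\,(u_x/u_y)^s\qquad(x,y\in S).\tag{8}$$

Let $f$ be a positive function on $S$, and put $z=(f/Pf)^s$. The matrix $P\operatorname{diag}(f/Pf)$ fixes the positive vector $Pf$, so it has spectral radius one. The mixture proportional to $m_yz_y$ therefore has objective value $V_s/\sum_y m_yz_y$. By optimality of $m$,
$$\sum_{y\in S}m_y\Big(\frac{f(y)}{Pf(y)}\Big)^s\ge1.$$
Take $f=1+\xi g$ with $\xi$ small, and put $d=g-Pg$. The left side is
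$$1+s\xi\sum_y m_yd(y)-s\xi^2\sum_y m_y\Big(d(y)\,Pg(y)+\frac{1-s}2\,d(y)^2\Big)+O(\xi^3).$$
The linear term must vanish for every $g$, so $m=\pi$. The quadratic term must be nonnegative. Substituting $Pg=g-d$ turns this condition into (4) with $\beta=1-s$.

Taking logarithms and stationary expectations in (8) shows that the chain attains (6). Multiplying (8) along a closed walk, and using $P(x,y)^s\ge P(x,y)$, gives (7). ∎

By (6), $\log V_s$ is a maximum of affine functions of $s$ with slopes in $[0,\log K]$. It is therefore Lipschitz on $[0,1]$. Wherever it is differentiable, its derivative equals $H(X_1\mid X_0)$ for every maximizer. By Lemmas 7 and 9, this derivative is at most $\log(8e^2/(1-s)^2)$. Integration gives
$$\log\frac{\rho^*}{V_{1-\beta}}\le\beta\log\frac{8e^4}{\beta^2}\qquad(0<\beta\le1).\tag{9}$$
The case $\beta=1$, together with (3), proves (i). ∎

### A.4 Proof of Theorem 2(ii)

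Fix an integer $L\ge2$. Let $P$, $\pi$ and $S$ be given by Lemma 9 with $s=1-1/L$, and write $V=V_s$. Set
$$R=(20L^3)^4,\qquad \eta=\frac1{RL},\qquad c=2\log\frac2\eta.$$
We will prove that
$$\gamma_{12L}\ge Ve^{-4c/L}.\tag{10}$$
Together with (9), this gives $\log(\rho^*/\gamma_{12L})\le108(1+\log L)/L$. Part (ii) then follows by taking $L=\lfloor T/12\rfloor$ when $T\ge24$, and from (i) when $T<24$. In proving (10) we may assume that $\gamma_{12L}<V$.

A *tube* is a cyclic sequence $(S_t)_{t\in\mathbb Z/\ell}$ of nonempty subsets of $S$, with $\ell\ge L$, such that any $L$ consecutive sets include a singleton. Its *size* is $\sum_t|S_t|$. Its *weight* $Z$ and *score* $\Psi$ are
$$Z=\sum_{x\in\prod_tS_t}\ \prod_{t\in\mathbb Z/\ell}P(x_{t-1},x_t),\qquad \Psi=\log Z+c+\frac{c\ell}{L}-\eta\sum_t|S_t|.$$

**Step 1: some tube has nonnegative score.** Let $\theta=1-1/L$ and $\Gamma(a)=\{v:P_\theta(a,v)>1/R\}$. Then $|\Gamma(a)|<R$. Call a block $(X_0,\dots,X_L)$ *good* if $X_1,\dots,X_L\in\Gamma(X_0)$, and *bad* otherwise.

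By Lemma 8, $P_\theta$ is $L^{-2}$-steady. Also $(1-\theta)\theta^{t-1}\ge1/(eL)$ for $t\le L$. So Lemma 7, applied to $P_\theta$, gives
$$\Pr(\text{bad})\le\sum_{t=1}^L\Pr(X_t\notin\Gamma(X_0))\le eL\cdot L^2\sqrt{8/R}\le8L^3R^{-1/2}.$$

Assign sets $S_1,\dots,S_L$ to each block as follows.

- For a good block, use $\Gamma(X_0),\dots,\Gamma(X_0),\{X_L\}$.
- For a bad block, use $\{X_1\},\dots,\{X_L\}$.

Let $z$ be the probability that a fresh chain started at $X_0$ lies in $S_t$ at each time $t=1,\dots,L$. Call $\log(1/z)$ the *cost* of the block.

For a good block from $a$ to $b$, we have $z=\Pr(\text{good},\,X_L=b\mid X_0=a)$. For fixed $a$, these numbers form a subprobability vector with fewer than $R$ entries. Good blocks therefore contribute at most $\log R$ to the expected cost.

For bad blocks, apply Lemma 7 to $P$ at each of the $L$ steps, and use $\min(x,y)\le\sqrt{xy}$. Their contribution is at most
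$$L\int_0^\infty\min\{8L^3R^{-1/2},\ \sqrt8\,Le^{-u/2}\}\,du\le20L^3R^{-1/4}=1.$$

Regard each block as an arc from $X_0$ to $X_L$ in a multigraph. By stationarity, the law of the block is a flow with equal inflow and outflow at every state. It decomposes into cycles, so some cycle of blocks has average cost at most $1+\log R$. Concatenating its sets gives a tube with $\log Z\ge-(1+\log R)\ell/L$ and size at most $R\ell$. Since $c\ge2+\log R$, its score is nonnegative.

**Step 2: in a smallest tube, topics recur only locally.** Fix a tube of minimum size among those with $\Psi\ge0$. Since $\ell\ge L$,
$$Z\ge e^{-2c\ell/L}.\tag{11}$$
Choose a random closed walk $x$ in this tube, with probability proportional to its term in $Z$. Then
$$\Pr(x_t=v)\ge\eta/2\qquad\text{for all } t\text{ and all } v\in S_t.\tag{12}$$
Otherwise, deleting $v$ from $S_t$ would multiply $Z$ by more than $1-\eta/2\ge e^{-\eta}$. This would give a smaller tube with nonnegative score.

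Suppose that $v\in S_t\cap S_{t'}$ with $t\ne t'$. *Splitting* at these positions produces the two cyclic sequences
$$(\{v\},S_{t+1},\dots,S_{t'-1})\qquad\text{and}\qquad(\{v\},S_{t'+1},\dots,S_{t-1}).$$
Their lengths add up to $\ell$, and their sizes add up to at most the original size. Their weights satisfy $Z_1Z_2=Z\Pr(x_t=x_{t'}=v)$.

The variables $x_t$ and $x_{t'}$ are independent if $S_t$ is a singleton. They are also independent if each of the two open arcs between $t$ and $t'$ contains a singleton, because the weight then factorizes. In either case (12) gives
$$Z_1Z_2\ge Ze^{-c}.\tag{13}$$

Suppose that the cyclic distance between $t$ and $t'$ exceeds $L$. Then both open arcs contain a singleton, and both pieces are tubes. By (13), their scores add up to at least $\Psi\ge0$. One of them contradicts minimality. We conclude that
$$\text{any two occurrences of a topic are at cyclic distance at most } L.\tag{14}$$

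If $\ell<12L$, use a single leg that starts and ends at a singleton, with $y=\ell\pi$. By (7) and (11), its value is at least $Ve^{-2c/L}$, which proves (10). Assume from now on that $\ell\ge12L$.

**Step 3: across a light singleton, recurrences are much shorter.** For a position $u$, let $U(u)$ be the union of the sets $S_t$ with $t$ within distance $L$ of $u$. Call $u$ *light* if $\pi(U(u))\le1/2$.

Let $u$ be a light singleton position. Suppose that $v\in S_t\cap S_{t'}$, where $t\le u<t'$ and $n=t'-t\le L$. We claim that
$$n\le n_0:=\lfloor2c/\log2\rfloor.\tag{15}$$

Split at $t$ and $t'$. Either $t=u$, or both open arcs contain a singleton, so (13) holds. The long piece is a smaller tube, so its score is negative and hence less than $\Psi$. This gives $\log Z_2<\log Z+cn/L\le\log Z+c$. By (13), the short piece has weight $Z_1>e^{-2c}$.

Now use the short piece as a single leg from $v$ to $v$, with $y=n\,\pi\mathbf 1_{U(u)}/\pi(U(u))$. By (7), its value is at least $2Ve^{-2c/n}$. This is less than $V$ by our assumption on $\gamma_{12L}$, and (15) follows.

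**Step 4: choosing the legs.** If $u$ and $u'$ are not light, then $U(u)$ and $U(u')$ intersect. By (14), $u$ and $u'$ are within distance $3L$. So all positions that are not light lie in one arc of $6L+1$ positions. Any $8L$ consecutive positions therefore contain $L$ consecutive light positions, and hence a light singleton.

Choose a maximal set of light singleton positions with pairwise cyclic distances at least $2L$. List them in cyclic order as $u_1,\dots,u_J=u_0$. A gap of length at least $12L$ would have room for another such position. Hence each arc $(u_{j-1},u_j]$ has length $n_j\in[2L,12L)$, and $J\le\ell/(2L)$. These arcs are the legs, and $a_j$ is the topic at position $u_j$.

Let $U_j$ be the union of the sets in leg $j$, and let $k_v$ be the number of sets $U_j$ that contain $v$. By (14), $k_v\le2$. Define
$$y^j_v=\frac{\pi_v}{k_v}\quad\text{for }v\in U_j,\qquad y^j_v=0\quad\text{otherwise}.$$
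Then $\sum_j|y^j|\le1$.

If $k_v=2$, then every occurrence of $v$ is separated from another occurrence by some $u_j$, along an arc of length at most $L$. By (15), it lies in $(u_j-n_0,\,u_j+n_0]$. So any closed walk in the tube has at most $2n_0J$ positions with $k_{x_t}=2$. Note that $2^{-2n_0J}\ge e^{-4cJ}\ge e^{-2c\ell/L}$. Summing (7) over the tube and using (11), we obtain
$$\prod_j\big[(GY^j)^{n_j}\big]_{a_{j-1}a_j}\ \ge\ 2^{-2n_0J}\,V^\ell Z\ \ge\ V^\ell e^{-4c\ell/L}.$$

Rescaling each $y^j$ to have total $n_j$ multiplies the left side by $\prod_j(n_j/|y^j|)^{n_j}$. This factor is at least $\ell^\ell$, because the weighted AM–GM inequality gives
$$\prod_j\big(|y^j|/n_j\big)^{n_j/\ell}\le\frac1\ell\sum_j|y^j|\le\frac1\ell.$$
The relay therefore has value at least $Ve^{-4c/L}$, which proves (10). ∎

### A.5 Proof of Theorem 2(iii)

Let $G=\mathbf 1\mathbf 1^\top-I$. The uniform mixture shows that $\rho^*\ge1-1/K$.

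Let $x_1,\dots,x_n$ be independent with law $m$. Then $[(GM)^n]_{ab}$ is at most the probability that $x_n=b$ and that consecutive terms differ. For $n=2$ this is at most $1/4$. For $n\ge3$, the first $n-1$ terms contain at least $n/4$ disjoint consecutive pairs, and no pair can equal $(b,b)$. The probability is then at most $m_be^{-nm_b^2/4}\le n^{-1/2}$. Hence $W_n(a,b)\le n^{n-1/2}$ for all $n\ge1$.

A relay of total length one has value zero. A relay of order $T$ and total length $\ell\ge2$ has value at most
$$\frac{\min(\ell,T)^{1-1/(2\ell)}}{\ell}.$$
For $\ell\le T$ this equals $\ell^{-1/(2\ell)}$, which is at most $T^{-1/(2T)}$ when $T\ge4$. For $\ell\ge T$ it decreases with $\ell$. So $\gamma_T\le T^{-1/(2T)}$. Letting $K\to\infty$ completes the proof. ∎

### A.6 Proof of Theorem 3

Let $m\in\Delta$, and let $m'\in\Delta_D$ be the empirical law of $D$ independent samples from $m$. Fix topics $x_1,\dots,x_n$, where $n\le T\le D/2$. Expand $\prod_t m'_{x_t}$ and keep only the terms with distinct sample indices. This gives
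$$\mathbb E\prod_{t=1}^n m'_{x_t}\ \ge\ \prod_{i=0}^{n-1}\Big(1-\frac iD\Big)\prod_{t=1}^n m_{x_t}\ \ge\ e^{-n^2/D}\prod_{t=1}^n m_{x_t}.$$
Each entry of $(GM)^n$ is a nonnegative combination of such monomials. Hence $\widehat W_n\ge e^{-n\varepsilon/2}W_n$.

The dynamic program maximizes (2), with $\widehat W$ in place of $W$, over all relays of order $T$ and total length at most $KT$. By (3) and Theorem 2(ii),
$$\rho(A(\hat m))\ge e^{-\varepsilon/2}\gamma_T\ge e^{-\varepsilon}\rho^*\ge(1-\varepsilon)\rho^*.$$

We have $T=O(\varepsilon^{-1}\log(1/\varepsilon))$ and $D=O(\varepsilon^{-2}\log(1/\varepsilon))$. Step 2 examines at most $K^D$ mixtures. The work per mixture, and all remaining work, is polynomial in $T$, $D$ and the input size. The roots in Step 4 can be compared exactly by raising them to integer powers of size at most $(KT)^2$. ∎

### A.7 Proof of Proposition 4

Let $G$ be the adjacency matrix of an undirected graph with clique number $\omega$. Motzkin and Straus (1965) proved that $\max_{x\in\Delta}x^\top Gx=1-1/\omega$.

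The number $\rho(GM)$ is the maximum of $x^\top Gx$ over $x=M^{1/2}z$ with $z\ge0$ and $\|z\|_2=1$. Every such $x$ has $|x|\le1$, by Cauchy–Schwarz. So $\rho^*\le1-1/\omega$, with equality for the uniform mixture on a largest clique.

A $(1-k^{-2})$-approximation therefore decides whether $\omega\ge k$. This problem is NP-hard, and it is W[1]-hard with parameter $k$ (Downey and Fellows, 1995). ∎

### A.8 Proofs of Theorem 5 and Corollary 6

**Part (i).** Treat each pair $(k,i)$ as a separate rank-one topic. Splitting each $m_k$ into $r$ equal parts shows that the new optimum is at least $1/r$ times the old one. Conversely, given weights $m'_{k,i}$, set $m_k=\sum_i m'_{k,i}$. This can only increase the entries of the diffusion matrix. Now apply Theorem 3 to the new instance.

**The construction.** Consider $n$ variables with values in $\{1,\dots,q\}$, and $E$ constraints with $r$ slots each. Slot $j$ of constraint $h$ holds a variable $v(h,j)$ and a permutation $\sigma_{hj}$ of the values. Discard variables that occupy no slot, so that $n\le rE$.

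Under an assignment $x$, slot $(h,j)$ displays the value $\sigma_{hj}(x_{v(h,j)})$. Its *multiplicity* is the number of slots of $h$ that display the same value, including itself. Let $\Phi(x)$ be the average over all slots of the logarithm of the multiplicity, and let $\Phi^*=\max_x\Phi(x)$.

Fix an integer $\kappa\ge2$, and place $n$ hubs on a ring. Join hub $v$ to the next hub by $q$ internally disjoint directed paths, one for each value $a$ of variable $v$. For each slot $(h,j)$ occupied by $v$, path $a$ contains $\kappa$ arcs, labelled
$$(h,\sigma_{hj}(a),i),\qquad i=1,\dots,\kappa.$$
The labels are the topics. The matrix of a topic is the adjacency matrix of the arcs carrying that label. Each label occurs on exactly $r$ arcs, one for each slot of $h$. So this is an instance of the rank-$r$ problem. Write $\rho^*$ for its optimum.

Trips once around the ring correspond to assignments $x$, and each has length $\ell=\kappa rE$. Every closed walk visits the first hub exactly once in every $\ell$ steps. Therefore
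$$\rho(A(m))^\ell=\sum_x\prod_k m_k^{N_k(x)},$$
where $N_k(x)$ counts the arcs labelled $k$ on trip $x$.

The term for $x$ is largest at $m_k=N_k(x)/\ell$, where it equals $(e^{\Phi(x)}/\ell)^\ell$. There are $q^n\le q^{\ell/\kappa}$ terms. Hence
$$e^{\Phi^*}\le\ell\rho^*\le q^{1/\kappa}e^{\Phi^*}.\tag{16}$$

**Part (ii).** A unique game is a bipartite multigraph with a permutation $\sigma_e$ of $\{1,\dots,q\}$ on each edge. A labelling $x$ satisfies $e=(u,v)$ if $\sigma_e(x_v)=x_u$. The Unique Games Conjecture (Khot, 2002) states that for every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish the following cases.

- Some labelling satisfies at least a fraction $1-\delta$ of the edges.
- No labelling satisfies more than a fraction $\delta$ of the edges.

We may assume that the game is unweighted and that all left vertices $u$ have the same degree (Khot and Regev, 2008).

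Take the right vertices as variables. Create a constraint for every left vertex $u$ and every ordered $r$-tuple of edges at $u$, allowing repetition. Each slot holds the right endpoint and the permutation of its edge. For fixed $r$, this construction has polynomial size.

In the first case, all slots agree in at least a fraction $1-r\delta$ of the constraints. So $\Phi^*\ge(1-r\delta)\log r$.

In the second case, fix an assignment $x$. Let $\mu_u$ be the law of $\sigma_e(x_v)$ for a uniform edge $e=(u,v)$ at $u$. Labelling each $u$ by a mode of $\mu_u$ shows that $\mathbb E_u\max_a\mu_u(a)\le\delta$. Two given distinct slots of a random constraint therefore agree with probability $\mathbb E_u\sum_a\mu_u(a)^2\le\delta$. Since $\log k\le k-1$, we get $\Phi^*\le r\delta$.

By (16), the optima in the two cases differ by a factor of at least $r^{1-r\delta}e^{-r\delta}q^{-1/\kappa}$. This is arbitrarily close to $r$ if we first choose $\delta$ small and then $\kappa$ large.

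**Part (iii).** It suffices to take $r=2$, since zero vectors can be added. Given a graph, let $q=2$ and create one constraint for each edge. Its slots hold the two endpoints, one with the identity permutation and one with the transposition. The slots agree exactly when the edge is cut. Hence $\Phi^*=\phi\log2$, where $\phi\ge1/2$ is the largest fraction of edges in a cut.

By (16) with $\kappa$ large, an approximation scheme would determine $\phi$ to within any fixed relative error. But approximating the maximum cut to within any factor below $17/16$ is NP-hard (Håstad, 2001). ∎

**Proof of Corollary 6.** In the construction above, let the friendship matrix be the adjacency matrix of the whole network. Let $b^1_k$ indicate the tails of the arcs labelled $k$, and let $b^2_k$ indicate their heads.

Since $\kappa\ge2$, every arc has an endpoint that is not a hub, and that endpoint has in-degree and out-degree one. So an arc that runs from the tail of a $k$-labelled arc to the head of a $k$-labelled arc is itself labelled $k$. The friendship model therefore has exactly the diffusion matrices constructed above. Applying part (ii) with $r$ arbitrarily large proves the claim. ∎
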